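\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Lemma}[Thm]{Lemma}
\newtheorem{Cor}[Thm]{Corollary}
\theoremstyle{definition}
\newtheorem{Def}[Thm]{Definition}
\newtheorem{Remark}[Thm]{Remark}
\newtheorem{Example}[Thm]{Example}
\newtheorem{Assumptions}[Thm]{Assumptions}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\sC}{\mathscr{C}}
\newcommand{\sK}{\mathscr{K}}
\newcommand{\sN}{\mathscr{N}}
\newcommand{\bX}{\overline{X}}
\newcommand{\tX}{\widetilde{X}}
\newcommand{\vt}{\vartheta}
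\newcommand{\sint}{\mathbin{\raisebox{0.2ex}{$\scriptscriptstyle\bullet$}}}
\DeclareMathOperator{\sgn}{sign}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator*{\essinf}{ess\,inf}

\title{Superhedging and generic existence of optimal strategies\\ under nonconvex constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider finitely many semimartingale assets which allow no unbounded profit with bounded risk. The agent may discard wealth and faces constraints that are closed, also modulo null-investments, but need not be convex; a monotonicity condition in wealth is imposed if prices jump at predictable times. We prove that the pointwise lower limit of nonnegative admissible wealth processes with bounded initial capital, regularized from the right, is again admissible. Hence the claims financed by a given capital form a closed set in probability. For constraints on portfolio proportions, this yields a superhedging formula and an optional decomposition of positive processes in which the opportunity processes of power utility replace martingale measures. For any upper semicontinuous utility, concave or not, with finite value and uniformly integrable positive parts, we show that an optimal strategy exists for all bounded, uniformly positive weights outside a $\sigma$-porous set. For terminal wealth, an arbitrarily small change of the probability measure therefore suffices. An example shows that the exceptional set can be nonempty.
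\end{abstract}

\section{Introduction}

Most existence theorems of mathematical finance rest on the fact that the claims which can be financed from a given capital form a convex set that is closed in probability. Convexity is lost when the agent must trade whole shares, may hold only a few assets at a time, or has to respect minimal position sizes. Nutz \cite{Nutz12} showed that dynamic programming for power utility does not need convex constraints, even in a general semimartingale model: optimal strategies are described by the opportunity process and its Bellman equation. That description starts from an optimal strategy or from a solution of the equation, and \cite{Nutz12} names convex duality as the only source of existence in general models. The aim of this paper is an existence theory that does not use convexity and is not tied to a particular utility function.

We work with finitely many assets and assume that the unconstrained market allows no unbounded profit with bounded risk. Wealth is nonnegative and may be discarded. The constraints are closed and stay closed when redundant positions are identified. They may depend on wealth, subject to a monotonicity condition if prices can jump at predictable times.

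In this setting we obtain three results. The first is a \emph{Fatou property} (Theorem~\ref{thFatou}). If $X^n$ are admissible wealth processes with bounded initial values, then the right-continuous regularization of $\liminf_n X^n$ is admissible. No convex combinations are formed. In particular, the set of financeable claims, or of consumption plans, is closed in probability.

The second is a \emph{superhedging theorem} for constraints on portfolio proportions (Theorem~\ref{thDuality}). If $f>0$ can be superhedged and $L^p$ is the opportunity process for the utility $p^{-1}(x/f)^p$, then the smallest superhedging process exists and equals
\[
 \lim_{p\downarrow-\infty}\,(L^p_t)^{-1/p}.
\]
There is a corresponding optional decomposition (Theorem~\ref{thOptDec}). The duality for the convex hull of the constraints can give a finite price where the true price is infinite.

The third is \emph{generic existence of optimal strategies} (Theorem~\ref{thGeneric}). Let $U$ be any upper semicontinuous utility random field for which the value is finite and the attainable utilities have uniformly integrable positive parts. As in \cite{Nutz12}, we multiply $U$ by a weight process $D$, here bounded and bounded away from zero. For all $D$ outside a $\sigma$-porous subset of $L^\infty$, an optimal strategy exists on the given stochastic basis, without randomization. If $U$ is strictly increasing, the optimal consumption plan is moreover unique and every maximizing sequence converges to it. The exceptional set cannot be removed: it is nonempty for a smooth, strictly concave random utility in a Black--Scholes model (Example~\ref{exTanaka}).

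In the convex case, closedness, optional decomposition and existence for concave utility go back to Delbaen and Schachermayer \cite{DS94}, Kramkov \cite{Kramkov96}, F\"ollmer and Kramkov \cite{FK97} and Kramkov and Schachermayer \cite{KS99}; see also Larsen and \v{Z}itkovi\'c \cite{LZ13}. For nonconvex constraints in continuous time, the existence results known to us concern power, logarithmic or exponential utility and rely on solving the Bellman equation in a particular class of models; see Hu, Imkeller and M\"uller \cite{HIM05}, Morlais \cite{Morlais09}, Cheridito and Hu \cite{CH11} and Nutz \cite{NutzLevy}. For discrete time we refer to Pennanen, Perkki\"o and R\'asonyi \cite{PPR17} and Gerhold and Kr\"uhner \cite{GK18}. The results closest to our first theorem come from backward stochastic differential equations (BSDEs) and are discussed in Section~\ref{seFatou}.

Section~\ref{sePrelim} describes the market and the constraints and collects the facts we quote. Section~\ref{seFatou} establishes the Fatou property. Superhedging is treated in Section~\ref{seHedge} and utility maximization in Section~\ref{seUtility}. Appendix~\ref{seAppendix} proves the variational principle needed in Section~\ref{seUtility}.

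\section{Preliminaries}\label{sePrelim}

We write $H\sint Y$ for the vector stochastic integral, which starts at zero, $L(Y)$ for the set of predictable $Y$-integrable processes, and $Y^c$ for the continuous martingale part of $Y$. The words increasing and decreasing are used in the weak sense. An \emph{increasing process} is adapted and c\`adl\`ag and starts at zero. Relations between processes hold up to evanescence unless a measure is named, and those involving left limits refer to $t>0$. Unexplained terms are as in Jacod and Shiryaev \cite{JS03}.

\subsection{The market}

Let $T\in(0,\infty)$ and let $(\Omega,\cF,\F,P)$ satisfy the usual conditions, with $\cF_0$ trivial. There are a bank account without interest and $d$ risky assets, whose returns form an $\R^d$-valued semimartingale $R$ with $R_0=0$. Let $(b^R,c^R,F^R)$ be its differential characteristics with respect to a predictable increasing process $A$. The \emph{null-investments} are the predictable subspaces
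\[
 \sN:=\bigl\{z\in\R^d:\ z^\top b^R=0,\ z^\top c^R=0,\ F^R\{x: z^\top x\neq0\}=0\bigr\}.
\]
We only use that, for predictable $H$,
\begin{equation}\label{eqNull}
 H\in L(R)\text{ and }H\sint R=0\quad\Longleftrightarrow\quad H\in\sN\quad P\otimes A\text{-a.e.};
\end{equation}
see \cite{KK07} and \cite[Section~2.4]{Nutz12}. The orthogonal projection onto $\sN^\perp$ is a predictable matrix $\Pi$. By \eqref{eqNull}, the integrands $H$ and $\Pi H$ produce the same gains.

Our no-arbitrage condition is the following.
\begin{itemize}
\item[(NA)] There is a strictly positive local martingale $Z$ with $Z_0=1$ such that $ZR$ is a $\sigma$-martingale.
\end{itemize}
By Takaoka and Schweizer \cite{TS14}, this is equivalent to the absence of unbounded profit with bounded risk in the unconstrained market. Under (NA) we fix stopping times $0<\tau_1\le\tau_2\le\dots\le T$ with $P[\tau_k=T]\to1$ such that $Z^{\tau_k}$ is a martingale. Then $R^{\tau_k}$ is a $\sigma$-martingale under the equivalent measure $dQ_k:=Z_{\tau_k}\,dP$; see Kallsen \cite{Kallsen04}.

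\subsection{Constraints and wealth processes}

The constraints are sets $\sK_t(\omega)\subseteq(0,\infty)\times\R^d$ which contain $(0,\infty)\times\{0\}$. The relation $(v,z)\in\sK_t(\omega)$ means that an agent with wealth $v$ may hold the amounts $z$ in the risky assets. Closedness refers to the space $(0,\infty)\times\R^d$, and predictability of set-valued processes is meant as in Rockafellar \cite{Rockafellar76}, with respect to the predictable $\sigma$-field.
\begin{itemize}
\item[(K1)] $\sK$ is predictable and closed.
\item[(K2)] $\{(v,\Pi z):(v,z)\in\sK\}$ is closed, $P\otimes A$-a.e.
\item[(K3)] \emph{If $R$ is not quasi left-continuous}: for $(v,z)\in\sK$ and $v'>v$ there is $\rho\in[1,v'/v]$ such that $(v',\rho z)\in\sK$.
\end{itemize}
Condition (K3) says that a richer agent can imitate a poorer one, for instance by holding the same amounts or the same proportions. Condition (K2) follows from (K1) if $\sN=\{0\}$.

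\begin{Assumptions}\label{asStanding}
Conditions (NA) and (K1)--(K3) hold throughout the paper.
\end{Assumptions}

\begin{Example}\label{exConstraints}
(i) Let $\sC$ be a predictable closed subset of $\R^d$ which contains the origin and for which $\Pi\sC$ is closed. Then $\sK=\{(v,vy):v>0,\ y\in\sC\}$ satisfies (K1)--(K3). We speak of \emph{proportional constraints}. The set $\Pi\sC$ is closed for every $R$ if $\sC$ is compact or a finite union of polyhedra. The latter case covers bounds on the number of assets held and minimal position sizes.

(ii) If the prices $S^i=\cE(R^i)$ are positive and $\sN=\{0\}$, trading in whole shares corresponds to $\sK=(0,\infty)\times\prod_i(S^i_-\mathbb{Z})$, which also satisfies (K1)--(K3).
\end{Example}

Following \cite{Nutz12}, we let $\mu(dt)=dt$ if there is intermediate consumption and $\mu=0$ if there is none, and we set $\mu^\circ:=\mu+\delta_{\{T\}}$. A \emph{plan} is an optional process $c$ with values in $[0,\infty]$.

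\begin{Def}\label{deAdmissible}
A pair $(X,c)$ is \emph{admissible} if $c$ is a plan with $c\sint\mu_T<\infty$ and
\begin{equation}\label{eqWealth}
 X=X_0+\vt\sint R-c\sint\mu-K\ \ge0
\end{equation}
for an increasing process $K$ and some $\vt\in L(R)$ such that $(X_-,\vt)\in\sK$ holds $P\otimes A$-a.e.\ on $\{X_->0\}$. We write $c\in\cA(x)$, and say that $x$ \emph{finances} $c$, if there is an admissible pair $(X,c)$ with $X_0\le x$ and $c_T\le X_T$.
\end{Def}

The process $K$ records discarded wealth. When $\mu=0$ we call $X$ itself admissible and identify a plan with the claim $c_T$.

\subsection{Facts from the general theory}\label{seFacts}

We shall use four known results.
\begin{itemize}
\item[(F1)] A $\sigma$-martingale which is locally bounded from below is a local martingale \cite{AS94}. In particular, an increasing $\sigma$-martingale is constant.
\item[(F2)] A predictable $H$ belongs to $L(R)$ if and only if $(H1_{\{|H|\le k\}})\sint R$ converges in the semimartingale topology as $k\to\infty$; the limit is $H\sint R$ \cite{SC02}.
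\item[(F3)] A predictable thin set $\Theta$ is a countable disjoint union of graphs of predictable times \cite[I.2.23]{JS03}. By dominated convergence, $1_\Theta\sint Y$ is therefore increasing for every semimartingale $Y$ with $\Delta Y\ge0$ on $\Theta$.
\item[(F4)] An optional process $Y\ge0$ is a \emph{strong supermartingale} if $Y_0<\infty$ and $E[Y_\tau|\cF_\sigma]\le Y_\sigma$ for all stopping times $\sigma\le\tau\le T$. It then has the Mertens decomposition $Y=M-G$, where $M$ is a c\`adl\`ag local martingale and $G$ is predictable with increasing paths and $G_0=0$, but not necessarily right-continuous. See \cite[Appendix~I]{DM82} or \cite[Section~2]{CS16}.
\end{itemize}
If $Y$ has left and right limits, $Y_+$ denotes the process of right limits, with $Y_{T+}:=Y_T$. In (F4) we have $Y_+\le Y$.

Let $(X,c)$ be admissible. By (F1), $X_0+\vt\sint R^{\tau_k}$ is a nonnegative local $Q_k$-martingale. Hence $X^{\tau_k}$ is a $Q_k$-supermartingale and
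\begin{equation}\label{eqBudget}
 E^{Q_k}[c\sint\mu_{\tau_k}+K_{\tau_k}]\le X_0 .
\end{equation}
In particular, $X$ stays at zero once $X$ or $X_-$ has reached zero. So the integral of $\vt1_{\{X_-=0\}}$ is increasing and vanishes by (F1), which explains why no constraint is imposed on $\{X_-=0\}$.

If $(X^n,c^n)$ are admissible and $\liminf_nX^n_0<\infty$, Fatou's lemma shows that $\bX:=\liminf_nX^n$, stopped at $\tau_k$, is a strong $Q_k$-supermartingale. Thus $\bX$ is finite, has left and right limits, and satisfies $\bX_+\le\bX$.

Under proportional constraints, let $\cS$ be the set of $\sC$-valued $\pi\in L(R)$ with $\pi^\top\Delta R>-1$, and let $X(\pi):=\cE(\pi\sint R)$. The next lemma connects Definition~\ref{deAdmissible} with the strategies of \cite{Nutz12}, which discard nothing.

\begin{Lemma}\label{leProportional}
Let the constraints be proportional and let $(X,c)$ be admissible with $X_T>0$. Then $X,X_->0$, and with $\kappa:=c/X_-$ we have
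\[
 X=X_0\,\cE(\pi\sint R-\kappa\sint\mu)\,\Gamma
\]
for some $\pi\in\cS$ and a decreasing adapted c\`adl\`ag process $\Gamma>0$ with $\Gamma_0=1$.
\end{Lemma}

\begin{proof}
Positivity holds because zero is absorbing. Let $\pi:=\vt/X_-$, redefined as zero on the null set where it is not in $\sC$, and let $N:=\pi\sint R-\kappa\sint\mu$. Then $1+\Delta N\ge X/X_->0$, so $\pi\in\cS$. The increasing process $K':=\int (X_-(1+\Delta N))^{-1}dK$ is finite and $\Delta K'<1$. Yor's formula gives $\cE(N)\cE(-K')=\cE(N-X_-^{-1}\sint K)=X/X_0$, and we take $\Gamma:=\cE(-K')$.
\end{proof}

\section{The Fatou property}\label{seFatou}

For convex constraints, a sequence of wealth processes has convex combinations which converge in a suitable sense, and the optional decomposition identifies the limit as a wealth process \cite{FK97}; see also Czichowsky and Schachermayer \cite{CS16}. Without convexity, Czichowsky and Schweizer \cite{CzS11} characterize closedness of the constrained integrals in the semimartingale topology by a condition like (K2). That topology is much stronger than convergence of terminal values.

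In a Brownian filtration, monotone limits of supersolutions of BSDEs were treated without convexity by Peng \cite{Peng99}, who also obtained smallest supersolutions under constraints, and by Heyne, Kupper and Mainberger \cite{HKM14}. Elie and Kharroubi \cite{EK14} add a Poisson random measure. In these works the integrand is determined by the supersolution, and one proves that the integrands converge. In our setting a jump of the gains can be discarded, so the wealth process does not determine the position, and the positions need not converge along any deterministic subsequence. Moreover, the left limits of the wealth processes can converge to the wrong value at predictable times.

\begin{Thm}\label{thFatou}
Let $(X^n,c^n)$ be admissible pairs with $\liminf_nX^n_0<\infty$, and define pointwise
\[
 \bX:=\liminf_nX^n,\qquad c:=\liminf_nc^n .
\]
Then $(\bX_+,c)$ is admissible.
\end{Thm}

Since $\bX_{0+}\le\bX_0$ and $\bX_{T+}=\bX_T$, we obtain the closedness of the budget set.

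\begin{Cor}\label{coClosed}
If $c^n\in\cA(x_n)$ and $x:=\liminf_nx_n<\infty$, then $\liminf_nc^n\in\cA(x)$. In particular, $\cA(x)$ is closed under convergence in $P\otimes\mu^\circ$-measure.
\end{Cor}

\begin{Remark}\label{rkSharp}
Both of the following examples have one period and $\mu=0$.

(i) Condition (K2) cannot be omitted. Let $R^1_T=\pm1$ with equal probability, let $R^2=\sqrt2R^1$ and allow amounts in $\mathbb{Z}^2$. The claim $1+zR^1_T$ with $|z|\le1$ lies in $\cA(1)$ if and only if $z\in\mathbb{Z}+\sqrt2\,\mathbb{Z}$.

(ii) Corollary~\ref{coClosed} fails for countably many assets. Let $s_1,s_2,\dots$ be independent fair signs and
\[
 R^n_T:=\bigl(\tfrac12-\tfrac1n\bigr)s_1+\tfrac12s_n1_{\{s_1=-1\}},\qquad n\ge2 .
\]
The agent keeps all wealth in the bank or all wealth in one asset. Then $(\frac32-\frac1n)1_{\{s_1=1\}}$ is financed by $1$, while the limit $\frac32 1_{\{s_1=1\}}$ is not. Here $P$ is a martingale measure, and the processes $1$ and $1+R^n$ form a closed set in the semimartingale topology. This contrasts with the convex theory, which extends to abstract sets of wealth processes (Kardaras \cite{Kardaras13}).
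\end{Remark}

The proof of the theorem has two parts. Admissibility is preserved by finite minima, which reduces the problem to sequences that converge pointwise. For such a sequence we select, separately for each $(\omega,t)$, a cluster point of the positions along which the least money is spent. This is where $d<\infty$ is used.

\subsection{Reduction to convergent sequences}

\begin{Lemma}\label{leMin}
If $(X^1,c^1)$ and $(X^2,c^2)$ are admissible, so is $(X^1\wedge X^2,c^1\wedge c^2)$.
\end{Lemma}

\begin{proof}
Let $\Lambda:=\{X^1_-\le X^2_-\}$. The Meyer--Tanaka formula for $(X^1-X^2)^+$ provides an increasing process $K'$ such that
\[
 X^1\wedge X^2=X^1_0\wedge X^2_0+1_\Lambda\sint X^1+1_{\Lambda^c}\sint X^2-K' .
\]
The position $\vt^11_\Lambda+\vt^21_{\Lambda^c}$ is allowed for the wealth $X^1_-\wedge X^2_-$. The excess of the rate $c^11_\Lambda+c^21_{\Lambda^c}$ over $c^1\wedge c^2$ is discarded.
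\end{proof}

\begin{Prop}\label{prLimit}
Let $(X^n,c^n)$ be admissible with $\bar x:=\sup_nX^n_0<\infty$. Suppose that $X^n$, $X^n_-$ and $c^n$ converge pointwise in $[0,\infty]$ to $\bX$, $W$ and $c$, respectively. Then $(\bX_+,c)$ is admissible.
\end{Prop}

The proposition is proved in the next subsection.

\begin{proof}[Proof of Theorem~\ref{thFatou}]
The left limits of a monotone sequence of c\`adl\`ag processes are monotone as well, so Proposition~\ref{prLimit} applies to monotone sequences of admissible pairs with bounded initial values. Let $Y^n:=\inf_{i\ge n}X^i$, a decreasing limit of finite minima. By Lemma~\ref{leMin} and the proposition, $(Y^n_+,\inf_{i\ge n}c^i)$ is admissible. These pairs increase in $n$ and $Y^n_{0+}\le\bX_0$. A second application shows that $(Y_+,c)$ is admissible for $Y:=\sup_nY^n_+$.

Each path of $Y^n_+$ agrees with that of $Y^n$ at $T$ and outside a countable set of times. The same is then true of $Y$ and $\bX$. Both processes have right limits, so $Y_+=\bX_+$.
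\end{proof}

\subsection{Proof of Proposition~\ref{prLimit}}

Write $X:=\bX_+$. We may assume that $R$ is a $\sigma$-martingale under $P$. Indeed, replace $P,R,A,X^n,c^n$ by $Q_k,R^{\tau_k},A^{\tau_k},(X^n)^{\tau_k},c^n1_{[0,\tau_k]}$. This preserves \eqref{eqNull}, (K1)--(K3) and the hypotheses of the proposition. The regularized limit in the stopped market is $X^{\tau_k}+(\bX_{\tau_k}-X_{\tau_k})1_{[\tau_k,T]}$. If it is admissible there with position $\vt^{(k)}$, then so is $X^{\tau_k}$, because the second term can be discarded. Using $\vt^{(k)}$ on $(\tau_{k-1},\tau_k]$, where $\tau_0:=0$, we obtain \eqref{eqWealth} for $X$.

Let $\vt^n$ and $K^n$ correspond to $(X^n,c^n)$, and put $\eta^n:=\Pi\vt^n$ and $C^n:=c^n\sint\mu+K^n$. Then
\[
 X^n=X^n_0+\eta^n\sint R-C^n,\qquad E[C^n_T]\le\bar x
\]
by \eqref{eqBudget}. Let $\bX=M-G$ be the Mertens decomposition. As $M\ge G$, we have $E[G_T]\le\bar x$. Removing the right jumps of $G$ gives the predictable increasing process
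\[
 G^r_t:=G_t-\sum_{0\le s<t}(\bX_s-X_s).
\]
The c\`adl\`ag process $\tX:=M-G^r$ satisfies
\begin{equation}\label{eqTilde}
 \Delta\tX=\bX-X_-,\qquad X_t=\tX_t-\sum_{0\le s\le t}(\bX_s-X_s).
\end{equation}

Choose a bounded predictable increasing process $B$ with respect to which $A$, $\langle M^c\rangle$ and the compensators of all $C^n$ are absolutely continuous; a weighted sum of their arctangents will do. Let $m:=P\otimes B$, a finite measure on the predictable $\sigma$-field. We write the compensator of $C^n$ as $a^n\sint B$ with predictable $a^n\ge0$. Let $\Sigma$ be a predictable, positive semidefinite density of the covariation of $(R^c,M^c)$ with respect to $B$, and define
\[
 q(z):=(z^\top,-1)\,\Sigma\,(z^\top,-1)^\top,\qquad z\in\R^d .
\]
Thus $\langle(H\sint R-X)^c\rangle=q(H)\sint B$ for $H\in L(R)$.

The next three lemmas concern the left limits, the continuous martingale parts and the drifts.

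\begin{Lemma}\label{leLeft}
We have $W\le X_-$, and $\Theta:=\{W<X_-\}$ is a predictable thin set.
\end{Lemma}

\begin{proof}
Let $\tau$ be a predictable time with values in $(0,T]$, announced by $(\sigma_i)$. Fatou's lemma gives first $E[X^n_{\tau-}|\cF_{\sigma_i}]\le X^n_{\sigma_i}$ and then $E[W_\tau|\cF_{\sigma_i}]\le\bX_{\sigma_i}$. As $W_\tau$ is $\cF_{\tau-}$-measurable, letting $i\to\infty$ yields $W_\tau\le X_{\tau-}$. The predictable section theorem proves the first claim. At a time when no $X^n$ jumps and $\bX=X=X_-$, we have $W=X_-$. So the predictable set $\Theta$ is contained in the set of jump times of the c\`adl\`ag processes $X^n$, $X$ and $\tX$.
\end{proof}

The following argument is a stochastic version of the truncation by which Boccardo and Murat \cite{BM92} prove almost everywhere convergence of gradients.

\begin{Lemma}\label{leDiffusion}
We have $q(\eta^n)\to0$ in $m$-measure.
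\end{Lemma}

\begin{proof}
For $\eps>0$ let $\varphi(y):=\eps(\eps^2+y^2)^{1/2}-\eps^2$. This function is smooth and convex, with $0\le\varphi(y)\le\eps|y|$, $|\varphi'|\le\eps$, and $\varphi''\ge1/3$ on $[-\eps,\eps]$. Let $Y:=X^n-X$, which is the sum of a local martingale $N$ and $G_+-C^n$. The jump terms in It\^o's formula are nonnegative by convexity, so
\[
 \tfrac12\varphi''(Y_-)\sint\langle Y^c\rangle\le\varphi(Y)-\varphi'(Y_-)\sint N+\eps(C^n_T+G_T).
\]
We have $E|Y_\sigma|\le2\bar x$ for all stopping times $\sigma\le T$. Localizing $\varphi'(Y_-)\sint N$ and taking expectations, we find
\[
 \int 1_{\{|X^n_--X_-|\le\eps\}}\,q(\eta^n)\,dm\le24\,\eps\bar x .
\]
Since $\langle Y^c\rangle$ is continuous and $\Theta$ is thin, $q(\eta^n)=0$ holds $m$-a.e.\ on $\Theta$. Hence, for $\delta>0$,
\[
 m\{q(\eta^n)>\delta\}\le24\,\eps\bar x/\delta+m\bigl(\{|X^n_--X_-|>\eps\}\setminus\Theta\bigr).
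\]
Outside $\Theta$ we have $X^n_-\to X_-$. Let $n\to\infty$ and then $\eps\to0$.
\end{proof}

We pass to a subsequence along which $q(\eta^n)\to0$ $m$-a.e., and then define $a^*:=\liminf_na^n$.

\begin{Lemma}\label{leDrift}
The process $a^*$ is $m$-integrable and $G^r-a^*\sint B$ is increasing.
\end{Lemma}

\begin{proof}
The process $X^n+a^n\sint B$ is a nonnegative local martingale. Therefore $X^n+(\inf_{i\ge k}a^i)\sint B$ is a nonnegative supermartingale for $n\ge k$. Let $n\to\infty$ and then $k\to\infty$. By Fatou's lemma, $\bX+a^*\sint B$ is a strong supermartingale, and $\int a^*dm\le\bar x$. Let $M'-G'$ be its Mertens decomposition. Then $M-M'=G-a^*\sint B-G'$ is a predictable local martingale of finite variation which starts at zero, so it vanishes. Thus $G-a^*\sint B$ has increasing paths. This remains true after its right jumps, which are those of $G$, have been removed.
\end{proof}

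We can now select the limiting position.

\begin{Lemma}\label{leCluster}
There is a predictable $\sN^\perp$-valued process $\eta$ with the following properties.
\begin{itemize}
\item[(i)] $\eta$ is a cluster point of $(\eta^n)$, $P\otimes A$-a.e.
\item[(ii)] $q(\eta)=0$, $m$-a.e.
\item[(iii)] The process $J:=W+\eta^\top\Delta R-\bX$ is nonnegative and $\sum_{0<s\le T}J_s$ is integrable. If $\widehat J$ is the compensator of $\sum_{0<s\le\cdot}J_s$, then $G^r-\widehat J-c\sint\mu$ is increasing.
\end{itemize}
\end{Lemma}

\begin{proof}
Let $\Lambda_0$ be the predictable $m$-null set where $a^*=\infty$ or $q(\eta^n)\not\to0$. Outside $\Lambda_0$, let $n_j$ be the first index $n>n_{j-1}$ with $a^n\le a^*+1/j$, starting from $n_0:=0$. On $\Lambda_0$ let $n_j:=j$. These indices are predictable processes. By the measurable subsequence lemma of Kabanov and Stricker \cite{KSt01}, we can pass to a further predictable subsequence such that
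\[
 \zeta:=\lim_j\frac{\eta^{n_j}}{1+|\eta^{n_j}|}
\]
exists everywhere. The bound $a^{n_j}\le a^*+1/j$ is preserved.

For predictable $\psi\ge0$ we have $E[\psi\sint C^n_T]=\int\psi a^n\,dm$. Applying this to $\psi1_{\{n_j=n\}}$ and summing over $n$ gives
\begin{equation}\label{eqKey}
 E\biggl[\sum_{0<s\le T}\psi_s\,\Delta K^{n_j}_s+\int_0^T\psi_sc^{n_j}_s\,\mu(ds)\biggr]\le\int\psi\,(a^*+1/j)\,dm .
\end{equation}
Here $\Delta K^{n_j}$ denotes the process equal to $\Delta K^n$ on $\{n_j=n\}$, and
\begin{equation}\label{eqJumps}
 0\le\Delta K^n=(\eta^n)^\top\Delta R+X^n_--X^n,\qquad X^n_--X^n\to W-\bX .
\end{equation}

We claim that $\Lambda_1:=\{|\zeta|=1\}\setminus\Lambda_0$ is $P\otimes A$-null. On this set $|\eta^{n_j}|\to\infty$. Use \eqref{eqKey} with $\psi=1_{\Lambda_1}/(1+|\eta^{n_j}|)$. The right-hand side tends to zero by dominated convergence. By \eqref{eqJumps}, the nonnegative terms $\psi\,\Delta K^{n_j}$ converge to $1_{\Lambda_1}\zeta^\top\Delta R$. Fatou's lemma shows that this limit vanishes. So the $\sigma$-martingale $(1_{\Lambda_1}\zeta)\sint R$ is continuous, and it is a local martingale by (F1). On $\Lambda_1$ we also have
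\[
 (\zeta^\top,0)\,\Sigma\,(\zeta^\top,0)^\top=\lim_j\frac{q(\eta^{n_j})}{(1+|\eta^{n_j}|)^2}=0 ,
\]
so that $(1_{\Lambda_1}\zeta)\sint R=0$. As $\zeta$ is a unit vector in $\sN^\perp$ on $\Lambda_1$, the claim follows from \eqref{eqNull}.

Thus $\Lambda:=\Lambda_0\cup\Lambda_1$ is $P\otimes A$-null. Set $\eta:=\lim_j\eta^{n_j}$ outside $\Lambda$ and $\eta:=0$ on $\Lambda$. Then (i) holds, and (ii) holds outside $\Lambda$. As $1_\Lambda\sint R^i=0$ for all $i$, we have $\Delta R=0$ on $\Lambda$, and $q(z)$ does not depend on $z$, $m$-a.e.\ on $\Lambda$. This proves (ii) on $\Lambda$, and with \eqref{eqJumps} it shows that $\Delta K^{n_j}\to J$ up to evanescence. Hence $J\ge0$. For bounded predictable $\psi\ge0$, Fatou's lemma in \eqref{eqKey} and Lemma~\ref{leDrift} give
\[
 E\biggl[\sum_{0<s\le T}\psi_sJ_s+\int_0^T\psi_sc_s\,\mu(ds)\biggr]\le\int\psi a^*\,dm\le E[\psi\sint G^r_T].
\]
This implies (iii), since $G^r$, $\widehat J$ and $c\sint\mu$ are predictable.
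\end{proof}

The position $\eta$ is suited to the wealth $W$, which is smaller than $X_-$ on $\Theta$. We correct this with (K3).

\begin{Lemma}\label{leLift}
There is a predictable process $\vt$ such that $(X_-,\vt)\in\sK$ on $\{X_->0\}$, such that $\Pi\vt=\eta$ holds $P\otimes A$-a.e.\ outside $\Theta$, and such that $\vt^\top\Delta R\ge\Delta\tX$.
\end{Lemma}

\begin{proof}
Setting $\eta$ to zero on a predictable $P\otimes A$-null set does not change $\eta^\top\Delta R$. By Lemma~\ref{leCluster}(i), the convergence $X^n_-\to W$ and (K2), we may therefore assume that the set $\{z:(W,z)\in\sK,\ \Pi z=\eta\}$ is nonempty everywhere on $\{W>0\}$. It is closed and predictable, so it has a predictable selector $\vt'$; see \cite[1C, 1M, 1Q]{Rockafellar76}. On $\{W=0\}$ let $\vt':=\eta$. By \eqref{eqNull} and Lemma~\ref{leCluster}(iii),
\begin{equation}\label{eqCover}
 W+\vt'^\top\Delta R\ge\bX\ge0 .
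\end{equation}
In view of \eqref{eqTilde}, we need $X_-+\vt^\top\Delta R\ge\bX$. Outside $\Theta$ this holds for $\vt:=\vt'$. If $R$ is quasi left-continuous, then $\Delta R=0$ on $\Theta$ and we take $\vt:=0$ there.

Otherwise, on $\Theta\cap\{W>0\}$, condition (K3) and measurable selection provide a predictable $\rho\in[1,X_-/W]$ with $(X_-,\rho\vt')\in\sK$. For $\vt:=\rho\vt'$ we get from \eqref{eqCover} that
\[
 X_-+\vt^\top\Delta R=(X_--\rho W)+\rho\,(W+\vt'^\top\Delta R)\ge\bX .
\]
On $\Theta_0:=\Theta\cap\{W=0\}$ we have $\eta^\top\Delta R\ge\bX\ge0$. By (F3), the $\sigma$-martingales $(\eta1_{\Theta_0\cap\{|\eta|\le k\}})\sint R$ are increasing, so they vanish. Hence $\bX=0$ on $\Theta_0$ and we can take $\vt:=0$ there.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prLimit}]
It remains to show that $\vt$ is integrable and finances $X$. Let $I_k:=1_{\{|\vt|\le k\}}$ and
\[
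 Y^k:=(I_k\vt)\sint R-I_k\sint\tX=N^k+I_k\sint G^r,\qquad N^k:=(I_k\vt)\sint R-I_k\sint M .
\]
By Lemma~\ref{leLift}, $\Delta Y^k\ge0$. So $1_\Theta\sint Y^k$ is increasing by (F3). Moreover, $\Delta N^k\ge-\Delta G^r$, and $G^r$ is locally bounded because it is predictable. The $\sigma$-martingale $N^k$ is thus locally bounded from below, and it is a local martingale by (F1).

Outside $\Theta$ we have $\Delta Y^k=I_kJ$. Consequently the semimartingale
\[
 1_{\Theta^c}\sint Y^k-\sum_{0<s\le\cdot}(1_{\Theta^c}I_kJ)_s
\]
is continuous. By Lemma~\ref{leCluster}(ii) it has no continuous martingale part. It therefore equals its predictable finite variation part, which is $(1_{\Theta^c}I_k)\sint(G^r-\widehat J\,)$. Since $\mu$ does not charge $\Theta$, Lemma~\ref{leCluster}(iii) now shows that $Y^k-(I_kc)\sint\mu$ is increasing.

In particular, $Y^k$ is increasing with compensator $I_k\sint G^r$, so $E[Y^k_T]\le\bar x$. As $Y^k=I_k\sint Y^{k+1}$, the processes $Y^k$ converge in total variation to an increasing process $Y$, and $Y-c\sint\mu$ is increasing. Hence $(I_k\vt)\sint R=Y^k+I_k\sint\tX$ converges in the semimartingale topology. By (F2), $\vt\in L(R)$ and $\tX=\tX_0+\vt\sint R-Y$. Together with \eqref{eqTilde}, this is \eqref{eqWealth} with
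\[
 K:=Y-c\sint\mu+\sum_{0<s\le\cdot}(\bX_s-X_s). \qedhere
\]
\end{proof}

\section{Superhedging and the opportunity process}\label{seHedge}

In this section $\mu=0$. We begin with the existence of a smallest superhedge under general constraints. It covers American payoffs $\Phi$ as well as European claims $f$, for which $\Phi=f1_{\{T\}}$.

\begin{Thm}\label{thMinimal}
Let $\Phi\ge0$ be adapted and c\`adl\`ag. If some admissible process dominates $\Phi$, then there is a smallest one.
\end{Thm}

\begin{proof}
Let $\mathbb{T}\subseteq[0,T]$ be countable and dense with $T\in\mathbb{T}$. The admissible processes $X\ge\Phi$ are stable under minima by Lemma~\ref{leMin}. So there is a decreasing sequence $(X^n)$ of them whose limit $\bX$ satisfies $\bX_t=\essinf_XX_t$ for all $t\in\mathbb{T}$. By Theorem~\ref{thFatou}, $V:=\bX_+$ is admissible, and $V\ge\Phi$ by right-continuity. For every admissible $X\ge\Phi$ we have $V\le\bX\le X$ on $\mathbb{T}$, and hence $V\le X$.
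\end{proof}

For the rest of the section the constraints are proportional. For $s\le t$, an $\cF_t$-measurable $f>0$ and $p<0$, define
\[
 L^p_{s,t}(f):=\essinf_{\pi\in\cS}E\biggl[f^{-p}\Bigl(\frac{X_t(\pi)}{X_s(\pi)}\Bigr)^{p}\,\bigg|\,\cF_s\biggr],
 \qquad v_{s,t}(f):=\lim_{p\downarrow-\infty}L^p_{s,t}(f)^{-1/p}.
\]
Infinite values are allowed, and the limit is increasing by Jensen's inequality. If $E[f^{-p}]<\infty$, then $L^p_{\cdot,t}(f)$ is the opportunity process of \cite{Nutz10,Nutz12} for the horizon $t$ and the terminal weight $D_t=f^{-p}$.

The \emph{superhedging price} of an $\cF_T$-measurable claim $f\ge0$ is $\inf\{x\ge0:f\in\cA(x)\}$. In unconstrained markets it is known to be a limit of utility-based prices for large risk aversion; see Delbaen et al.\ \cite{Six02} for exponential utility. The next theorem obtains such a limit without a dual problem.

\begin{Thm}\label{thDuality}
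Let the constraints be proportional and let $f\ge0$ be an $\cF_T$-measurable random variable.
\begin{itemize}
\item[(i)] The superhedging price of $f$ is attained if it is finite. It equals
\[
 \lim_{r\to\infty}\ \inf\bigl\{\|f/X_T\|_{L^r(P)}:\ X\text{ admissible},\ X_0\le1\bigr\},
\]
where $0/0:=0$ and $a/0:=\infty$ for $a>0$.
\item[(ii)] If $f>0$, the price equals $v_{0,T}(f)$. If it is finite, the smallest admissible $V$ with $V_T\ge f$ is given by $V_t=v_{t,T}(f)$ for $t\in[0,T]$.
\end{itemize}
\end{Thm}

The classical optional decomposition tests a process against all martingale measures. Here the test is that $V^{-p}$ be a supersolution of the dynamic programming equation for every exponent $p<0$.

\begin{Thm}\label{thOptDec}
Let the constraints be proportional and let $V>0$ be adapted and c\`adl\`ag. The following are equivalent:
\begin{itemize}
\item[(a)] $V=V_0X(\pi)\Gamma$ for some $\pi\in\cS$ and a decreasing adapted process $\Gamma$ with $\Gamma_0=1$;
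\item[(b)] $V_s^{-p}\ge L^p_{s,t}(V_t)$ for all $0\le s<t\le T$ and all $p<0$.
\end{itemize}
\end{Thm}

Both theorems rest on the following observation. If $f,g_n\ge0$ and $E[(f/g_n)^n]\le1$ for all $n$, then $P[f>(1+\delta)g_n]\le(1+\delta)^{-n}$ for $\delta>0$. By the Borel--Cantelli lemma,
\begin{equation}\label{eqBC}
 \liminf_ng_n\ge f .
\end{equation}

\begin{Lemma}\label{leCond}
Let $s\le t$, let $f>0$ be $\cF_t$-measurable and put $v:=v_{s,t}(f)$. If an $\cF_s$-measurable $w$ satisfies $wX_t(\pi)/X_s(\pi)\ge f$ for some $\pi\in\cS$, then $v\le w$. Conversely, if $v<\infty$ a.s., then $vX_t(\pi)/X_s(\pi)\ge f$ for some $\pi\in\cS$.
\end{Lemma}

\begin{proof}
The first claim is immediate from the definition, and so is the second if $s=t$. Let $s<t$ and $v_n:=v+1/n$, so that $L^{-n}_{s,t}(f)<v_n^n$. An essential infimum is the infimum of a countable subfamily, and portfolios on $(s,t]$ can be pasted along a countable $\cF_s$-measurable partition. Hence there is $\pi^n\in\cS$ which vanishes outside $(s,t]$ and satisfies $E[(f/X_t(\pi^n))^n|\cF_s]\le v_n^n$. By \eqref{eqBC}, $\liminf_nv_nX_t(\pi^n)\ge f$.

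The process $\bX:=\liminf_nX(\pi^n)$ is finite, equals $1$ on $[0,s]$ and is constant on $[t,T]$. Therefore $v\bX_t\ge f$. By Theorem~\ref{thFatou}, $X:=\bX_+$ is admissible, and $X_s\le1$ and $X_T=X_t=\bX_t>0$. Lemma~\ref{leProportional} yields $\pi\in\cS$ with $X_t\le X_sX_t(\pi)/X_s(\pi)$, which proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thDuality}]
(i) Let $v$ be the limit in the statement. Positive multiples of admissible processes are admissible, so $v\le x$ whenever $x>0$ finances $f$. If $v<\infty$, choose admissible $X^n$ with $X^n_0\le1$ and $\|f/X^n_T\|_{L^n}\le v+1/n$. Then $g_n:=(v+1/n)X^n_T\in\cA(v+1/n)$. By \eqref{eqBC} and Corollary~\ref{coClosed}, $f\in\cA(v)$.

(ii) The price is $v_{0,T}(f)$ by Lemmas~\ref{leProportional} and~\ref{leCond}. If it is finite, $V$ exists by Theorem~\ref{thMinimal}, and the same lemmas show that $v:=v_{t,T}(f)\le V_t$. Take $\pi$ from Lemma~\ref{leCond}. The process which equals $V$ on $[0,t)$ and $vX(\pi)/X_t(\pi)$ on $[t,T]$ is admissible, the amount $V_t-v$ being discarded at time $t$. Its terminal value dominates $f$, so $V_t\le v$ by minimality.
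\end{proof}

\begin{proof}[Proof of Theorem~\ref{thOptDec}]
Condition (b) says that $v_{s,t}(V_t)\le V_s$, so it follows from (a) by Lemma~\ref{leCond}. Assume (b), fix $n$ and let $t_i:=i2^{-n}T$. Lemma~\ref{leCond} gives $\pi^i\in\cS$ with $V_{t_i}X_{t_{i+1}}(\pi^i)/X_{t_i}(\pi^i)\ge V_{t_{i+1}}$. Define $X^n:=V_{t_i}X(\pi^i)/X_{t_i}(\pi^i)$ on $[t_i,t_{i+1})$ and $X^n_T:=V_T$. This process is admissible, since it only discards a surplus at the times $t_{i+1}$. The process $\bX:=\liminf_nX^n$ agrees with $V$ at all dyadic multiples of $T$, so $\bX_+=V$. Thus $V$ is admissible by Theorem~\ref{thFatou}, and (a) follows from Lemma~\ref{leProportional}.
\end{proof}

\begin{Example}\label{exAllOrNothing}
Let $\F$ be generated by a Brownian motion $\beta$ and let $R_t=\beta_t+t/2$, so that the price is $S=e^\beta$. Take $\sC=\{0,1\}$. For $\pi\in\cS$ we have $\log X(\pi)=\pi\sint\beta$, and so
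\begin{equation}\label{eqY}
 Y(\pi):=2\log X(\pi)-\beta=(2\pi-1)\sint\beta
\end{equation}
is a Brownian motion for every $\pi$. For $f=S_T^{1/2}$ we find $f/X_T(\pi)=\exp(-Y_T(\pi)/2)$ and $L^p_{0,T}(f)^{-1/p}=e^{-pT/8}$. The superhedging price is infinite, although each single exponent gives a finite number. Under the convex hull $[0,1]$ of $\sC$, the portfolio $\pi=1/2$ replicates $f$ from the capital $e^{-T/8}$.
\end{Example}

\section{Utility maximization}\label{seUtility}

For a concave utility on a closed convex budget set, an optimizer is found as a limit of convex combinations of a maximizing sequence. We show instead that, for most weights, maximizing sequences converge by themselves. Perturbation arguments of this kind go back to Stegall \cite{Stegall78}. Deville and Revalski \cite{DR00} prove $\sigma$-porosity of the exceptional set in a general variational principle, and Zaslavski \cite{Zaslavski00} treats deterministic control without convexity by perturbing the cost integrand. Thanks to Corollary~\ref{coClosed}, our perturbation need not involve the trading strategy at all.

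Let $\nu:=P\otimes\mu^\circ$, considered on the optional $\sigma$-field $\mathcal{O}$, and fix $x_0>0$. Let $U:\Omega\times[0,T]\times[0,\infty)\to[-\infty,\infty)$ be $\mathcal{O}\otimes\mathcal{B}([0,\infty))$-measurable. We write $U(c)$ for the process $U_t(c_t)$; note that every $c\in\cA(x_0)$ is finite $\nu$-a.e.

\begin{Assumptions}\label{asUtility}
\leavevmode
\begin{itemize}
\item[(i)] The function $x\mapsto U_t(\omega,x)$ is upper semicontinuous for all $(\omega,t)$.
\item[(ii)] The family $\{U(c)^+:c\in\cA(x_0)\}$ is uniformly $\nu$-integrable.
\item[(iii)] $U(c)\in L^1(\nu)$ for some $c\in\cA(x_0)$.
\end{itemize}
\end{Assumptions}

Condition (ii) holds if $U$ is bounded from above. It also holds if $U_t(x)\le k(1+x^p)$ for constants $k$ and $p\in(0,1)$ and the problem with utility $x^{p_0}$ has a finite value for some $p_0\in(p,1)$.

The set of \emph{weights} is the open cone $\cD:=\{D\in L^\infty(\nu):\essinf D>0\}$. For $D\in\cD$ we consider
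\begin{equation}\label{eqProblem}
 u(D):=\sup_{c\in\cA(x_0)}E\biggl[\int_0^TD_t\,U_t(c_t)\,\mu^\circ(dt)\biggr]\in\R .
\end{equation}
The problem is \emph{well posed} at $D$ if it has an optimal plan $\hat c$ and $U(c^n)\to U(\hat c)$ in $L^1(\nu)$ for every maximizing sequence $(c^n)$.

A subset $\mathcal{M}$ of a Banach space is \emph{porous} if there are $\lambda,r_0>0$ such that every ball of radius $r\le r_0$ centered in $\mathcal{M}$ contains a ball of radius $\lambda r$ disjoint from $\mathcal{M}$. A countable union of porous sets is \emph{$\sigma$-porous}. Such a set is meager, so its complement contains a dense $G_\delta$ set.

\begin{Thm}\label{thGeneric}
Let Assumptions~\ref{asStanding} and~\ref{asUtility} hold.
\begin{itemize}
\item[(i)] The problem \eqref{eqProblem} is well posed for all $D\in\cD$ outside a $\sigma$-porous subset of $L^\infty(\nu)$.
\item[(ii)] It is well posed at a given $D\in\cD$ if and only if $u$ is Fr\'echet differentiable at $D$.
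\item[(iii)] If it is well posed at $D$ and $U$ is strictly increasing in $x$, then the optimal plan is $\nu$-a.e.\ unique and every maximizing sequence converges to it in $\nu$-measure.
\end{itemize}
\end{Thm}

When $\mu=0$, a weight is an $\cF_T$-measurable random variable. Dividing it by its expectation turns it into a probability density and does not affect the optimizers. This gives the following.

\begin{Cor}\label{coBeliefs}
Let $\mu=0$ and let Assumptions~\ref{asStanding} and~\ref{asUtility} hold. For every $\eps\in(0,1)$ there is a probability measure $Q$ with $|dQ/dP-1|\le\eps$ such that $\sup_{f\in\cA(x_0)}E^Q[U_T(f)]$ is attained. The maximizer is unique if $U$ is strictly increasing.
\end{Cor}

\begin{Remark}
If $U$ is increasing, nothing needs to be discarded in the two basic cases. When $\sK$ does not depend on wealth, replace $X$ by $X+K$. When the constraints are proportional and $U_T(0)=-\infty$, Lemma~\ref{leProportional} provides an optimal pair $(\pi,\kappa)$ in the sense of \cite{Nutz12}.
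\end{Remark}

For the proof, let $\cU:=\{U(c):c\in\cA(x_0)\}\cap L^1(\nu)$, so that $u(D)=\sup_{\xi\in\cU}\int D\xi\,d\nu$. For $\alpha>0$ define the set of $\alpha$-optimal utilities
\[
 \cU(D,\alpha):=\Bigl\{\xi\in\cU:\ \int D\xi\,d\nu>u(D)-\alpha\Bigr\}.
\]
Diameters refer to the metric $\int|\xi-\xi'|\wedge1\,d\nu$ of convergence in measure. We use this metric because the negative parts of the elements of $\cU$ need not be uniformly integrable. The next lemma is proved in Appendix~\ref{seAppendix}.

\begin{Lemma}\label{leVariational}
\leavevmode
\begin{itemize}
\item[(i)] For $k\ge1$ let $\cD_k:=\{D\in\cD:1/k\le D\le k+1\}$. There is $C_k\ge1$ such that $\|\xi\|_{L^1}\le C_k$ for all $\xi\in\cU(D,1)$ and $D\in\cD_k$, and $u$ is $C_k$-Lipschitz on $\cD_k$.
\item[(ii)] We have $\lim_{\alpha\downarrow0}\diam\cU(D,\alpha)=0$ for all $D\in\cD$ outside a $\sigma$-porous set.
\end{itemize}
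\end{Lemma}

\begin{Lemma}\label{leWellPosed}
If $\lim_{\alpha\downarrow0}\diam\cU(D,\alpha)=0$, the problem is well posed at $D$.
\end{Lemma}

\begin{proof}
The hypothesis implies that $\xi_n:=U(c^n)$ converges in measure for every maximizing sequence $(c^n)$, always to the same limit $\xi$. Choose a maximizing sequence for which the convergence holds a.e., and let $\hat c:=\liminf_nc^n$. By Corollary~\ref{coClosed}, $\hat c\in\cA(x_0)$. At almost every point $\hat c$ is a finite cluster value of $(c^n)$, so $U(\hat c)\ge\xi$ by upper semicontinuity. Assumption~\ref{asUtility}(ii) and Fatou's lemma give
\[
 u(D)\ge\int D\,U(\hat c)\,d\nu\ge\int D\xi\,d\nu\ge\lim_n\int D\xi_n\,d\nu=u(D).
\]
Thus $\hat c$ is optimal and $U(\hat c)=\xi$. For any maximizing sequence, $\xi_n^+\to\xi^+$ in $L^1$ by uniform integrability. Then $\int D\xi_n^-\,d\nu\to\int D\xi^-\,d\nu$, and Scheff\'e's lemma yields $\xi_n^-\to\xi^-$ in $L^1$.
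\end{proof}

\begin{proof}[Proof of Theorem~\ref{thGeneric}]
Part (i) follows from the two lemmas.

Part (ii) is now obtained by the classical argument of \v{S}mulian. Let $\xi,\xi'\in\cU(D,\alpha)$ and $\phi:=\sgn(\xi-\xi')$. For $0<h<\essinf D$,
\[
 h\|\xi-\xi'\|_{L^1}\le u(D+h\phi)+u(D-h\phi)-2u(D)+2\alpha .
\]
If $u$ is Fr\'echet differentiable at $D$, the right-hand side is $o(h)+2\alpha$, uniformly in $\phi$. Letting $\alpha\to0$ and then $h\to0$, we see that Lemma~\ref{leWellPosed} applies. Conversely, let the problem be well posed at $D$ and put $\xi:=U(\hat c)$. Suppose $0<\delta_n:=\|D^n-D\|_{L^\infty}\to0$ and choose $\xi_n\in\cU(D^n,\delta_n^2)$. By Lemma~\ref{leVariational}(i), the sequence $(\xi_n)$ is maximizing for $D$, so it converges to $\xi$ in $L^1$. Hence
\[
 0\le u(D^n)-u(D)-\int(D^n-D)\xi\,d\nu\le\int(D^n-D)(\xi_n-\xi)\,d\nu+\delta_n^2=o(\delta_n).
\]

For (iii), note that $U_t(x_n)\to U_t(x)$ implies $x_n\to x$ when $U_t$ is strictly increasing. Uniqueness follows by considering constant maximizing sequences.
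\end{proof}

We end by showing that exceptional weights do occur. The obstruction is the classical one, that Tanaka's equation has no strong solution; Cox and Robinson \cite{CR23} study another control problem which leads to equations without strong solutions.

\begin{Example}\label{exTanaka}
Consider the market and the constraints of Example~\ref{exAllOrNothing}, with $\mu=0$ and $x_0=1$. Let $\gamma_t:=\beta_t-\min_{s\le t}\beta_s$ and $\psi(y):=e^{-y^2}$, and define
\[
 U_T(x):=w(2\log x-\beta_T),\qquad w(y):=6y+\psi(y)\psi(\gamma_T),\qquad U_T(0):=-\infty .
\]
Since $w'\ge5>2w''$ and $w'$ is bounded, $U_T$ is smooth, strictly increasing and strictly concave on $(0,\infty)$ and satisfies the Inada conditions. We claim that there is no optimal plan for $D=1$.

By Lemma~\ref{leProportional}, it suffices to consider the claims $X_T(\pi)$ with $\pi\in\cS$. Assumptions~\ref{asUtility} hold: with $Z=\cE(-\frac12\beta)$ we have $E[Z_Tf]\le1$ for $f\in\cA(1)$, so that $\log^+f$ is bounded in $L^2(P)$. Recall from \eqref{eqY} that $Y=Y(\pi)$ is a Brownian motion. Both $|Y_T|$ and $\gamma_T$ have the law of $|\beta_T|$, and hence
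\begin{equation}\label{eqExampleValue}
 E[U_T(X_T(\pi))]=E[\psi(Y_T)\psi(\gamma_T)]=E[\psi(\beta_T)^2]-\tfrac12E\bigl[(\psi(Y_T)-\psi(\gamma_T))^2\bigr].
\end{equation}

The last term can be made arbitrarily small. Let $t_i:=iT/n$ and define $\pi^n$ recursively by $2\pi^n-1:=\sgn Y^n_{t_i}$ on $(t_i,t_{i+1}]$, where $Y^n:=Y(\pi^n)$ and, in this example, $\sgn0:=1$. By Tanaka's formula and Skorokhod's lemma, $|Y^n_t|=\beta^n_t-\min_{s\le t}\beta^n_s$ for $\beta^n:=\sgn(Y^n)\sint Y^n$. As each $Y^n$ is a Brownian motion,
\[
 E[\langle\beta^n-\beta\rangle_T]=4\sum_i\int_{t_i}^{t_{i+1}}P[\sgn Y^n_t\neq\sgn Y^n_{t_i}]\,dt\to0 .
\]
Doob's inequality yields $|Y^n_T|\to\gamma_T$ in $L^2$. So the value of the problem is $E[\psi(\beta_T)^2]$.

If $\pi$ were optimal, \eqref{eqExampleValue} would give $\psi(|Y_T|)=\psi(\gamma_T)$. Both $|Y|$ and $\gamma$ are reflecting Brownian motions with respect to $\F$. Conditioning on $\cF_t$ shows that $\exp(-y^2/(1+2(T-t)))$ takes the same value at $y=|Y_t|$ and at $y=\gamma_t$. Thus $|Y|=\gamma$. The process $\beta$ can be recovered from $\gamma$ by subtracting the local time at zero, so $|Y|$ generates $\cF_T$ up to null sets. But $\sgn Y_T$ is $\cF_T$-measurable, nonconstant and independent of $|Y|$, a contradiction.

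By Corollary~\ref{coBeliefs}, the same problem has a unique solution under suitable measures whose densities are uniformly arbitrarily close to one.
\end{Example}

\appendix
\section{Proof of Lemma~\ref{leVariational}: A variational principle}\label{seAppendix}

The proof only uses that $\cU$ is a nonempty subset of $L^1(\nu)$ with $\sup_{\xi\in\cU}\int\xi^+d\nu<\infty$. We may normalize $\nu$ to be a probability measure. The idea of splitting a point repeatedly into a martingale is familiar from the theory of dentable sets. We stop the martingale separately at each point of the measure space, which keeps it in a small ball of $L^\infty$.

\begin{proof}[Proof of Lemma~\ref{leVariational}]
(i) Fix $\xi_0\in\cU$. For $D\in\cD_k$ and $\xi\in\cU(D,1)$,
\[
 \frac1k\int\xi^-d\nu\le(k+1)\int\xi^+d\nu-u(D)+1\le(k+1)\Bigl(\int\xi^+d\nu+\|\xi_0\|_{L^1}\Bigr)+1 .
\]
This gives the bound $C_k$. On $\cD_k$, the function $u$ is therefore a supremum of linear functionals of norm at most $C_k$.

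(ii) Fix $k\ge1$ and $\eps\in(0,1)$, and write $C:=C_k$. It suffices to prove that
\[
 \mathcal{M}:=\{D\in\cD:\ 2/k\le D\le k,\ \diam\cU(D,\alpha)>\eps\text{ for all }\alpha>0\}
\]
is porous, since countably many such sets cover the exceptional set. Fix an integer $N>16C/\eps^2$. Let $D^0\in\mathcal{M}$ and $0<r\le1/k$, so that the closed ball of radius $r$ around $D^0$ lies in $\cD_k$. Put
\[
 h:=\frac{r}{2N},\qquad\alpha:=\frac{\eps h}{8}.
\]
We claim that
\begin{equation}\label{eqClaim}
 \diam\cU(D,\alpha)\le\eps\quad\text{for some $D$ with }\|D-D^0\|_{L^\infty}\le r/2 .
\end{equation}

Suppose not. Let $s_1,s_2,\dots$ be independent fair signs on an auxiliary space, with expectation $\mathbf{E}$. We construct weights $D^i$, depending on $s_1,\dots,s_i$, such that $D^i-D^0$ takes values in $h\mathbb{Z}\cap[-Nh,Nh]$. Given $D^i$, choose $\xi,\xi'\in\cU(D^i,\alpha)$ with $\int|\xi-\xi'|\wedge1\,d\nu>\eps$, and set
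\[
 \Lambda_i:=\{|D^i-D^0|=Nh\},\qquad\phi:=\sgn(\xi-\xi')\,1_{\Lambda_i^c},\qquad D^{i+1}:=D^i+s_{i+1}h\phi .
\]
Only finitely many choices are made at each step. Testing $D^i+h\phi$ with $\xi$ and $D^i-h\phi$ with $\xi'$, we obtain
\begin{align*}
 \tfrac12\bigl(u(D^i+h\phi)+u(D^i-h\phi)\bigr)
 &\ge u(D^i)-\alpha+\frac h2\int_{\Lambda_i^c}|\xi-\xi'|\,d\nu\\
 &\ge u(D^i)-\alpha+\frac h2\bigl(\eps-\nu(\Lambda_i)\bigr).
\end{align*}
At each point of the measure space, $i\mapsto D^i-D^0$ is a martingale in the signs with increments bounded by $h$. Its second moment is at most $ih^2$, so Chebyshev's inequality and Fubini's theorem give $\mathbf{E}[\nu(\Lambda_i)]\le i/N^2$. For $i\le\eps N^2/2$ it follows that
\[
 \mathbf{E}[u(D^{i+1})]-\mathbf{E}[u(D^i)]\ge\frac{\eps h}4-\alpha=\frac{\eps h}8 .
\]
After $n:=\lceil\eps N^2/2\rceil$ steps,
\[
 \mathbf{E}[u(D^n)]-u(D^0)\ge\frac{\eps^2N^2h}{16}=\frac{\eps^2Nr}{32}>\frac{Cr}2 .
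\]
As $\|D^n-D^0\|_{L^\infty}\le r/2$, this contradicts (i) and proves \eqref{eqClaim}.

Let $D$ be as in \eqref{eqClaim} and let $\|D'-D\|_{L^\infty}\le\alpha/(4C)$. Then $D'$ is within distance $r$ of $D^0$. By (i), every $\xi\in\cU(D',\alpha/2)$ satisfies
\[
 \int D\xi\,d\nu\ge\int D'\xi\,d\nu-\frac\alpha4>u(D')-\frac{3\alpha}4\ge u(D)-\alpha .
\]
So $\cU(D',\alpha/2)\subseteq\cU(D,\alpha)$, and $D'\notin\mathcal{M}$. The ball of radius $\alpha/(4C)=\eps r/(64CN)$ around $D$ is therefore disjoint from $\mathcal{M}$. Since $\eps/(64CN)$ depends on neither $r$ nor $D^0$, the set $\mathcal{M}$ is porous.
\end{proof}

\end{document}
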